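# The Price of Convexity in Penalised Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

With many noise variables the Lasso converges slowly, while the two-stage relaxed Lasso does not. This raises the question of what a single convex penalty can achieve at all. The question is answered here for the Gaussian linear model with an arbitrary design matrix and an arbitrary prior distribution of the coefficients. There is a convex penalty, termed the transport penalty, under which the residuals have exactly the distribution of the noise. Its prediction risk is shown to be within a factor of four of the smallest risk of any convex penalty. This smallest risk is at most $2\sigma^2 I/n$, where $I$ is the mutual information between coefficients and data. The reverse inequality holds up to a logarithmic factor, which cannot be removed in general. For sparse high-dimensional data the exact constant is found: the best convex penalty pays $(2+o(1))\sigma^2\log p/n$ for each large coefficient, even if it is designed with knowledge of their values. The slow rate of the Lasso is thus a property of convexity itself.

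*Keywords:* High dimensionality; Convex penalty; Relaxed Lasso; Optimal transport; Mutual information

## 1. Introduction

This work is motivated by a contrast found in Meinshausen (2007). Suppose that the number $p$ of independent Gaussian predictor variables grows with the sample size $n$ as $\log p\sim cn^{\xi}$, $0<\xi<1$, and that finitely many coefficients are non-zero. The loss of the Lasso (Tibshirani, 1996) then cannot be of order $n^{-r}$ for any $r>1-\xi$. The relaxed Lasso, which selects variables in a first stage and reduces their shrinkage in a second, has a loss of order $n^{-1}$.

It is natural to ask whether a better convex penalty would make the second stage unnecessary. More generally, given any description of the coefficients that are to be expected, which convex penalty is best, and how good is it?

Consider the model $Y=X\beta+\sigma\varepsilon$, with an $n\times p$ design matrix $X$ and $\varepsilon\sim\mathcal N(0,\mathrm{Id})$. By a *convex estimator* we mean

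$$\hat\beta\in\arg\min_b\; n^{-1}\|Y-Xb\|^2+\operatorname{pen}(b),\tag{1}$$

where $\operatorname{pen}:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is a proper convex function for which the minimum is attained for every $Y$. The penalty may depend on $X$, on $\sigma$ and on prior knowledge, but not on $Y$. It need not be separable, symmetric or homogeneous.

Much is known about the risk of a given convex penalty, see e.g. Oymak and Hassibi (2016). Bellec (2018) derives lower bounds from a noise barrier and from the bias at large signals. Less is known about the best penalty. For log-concave priors the posterior mean is itself a convex estimator, see Gribonval and Machart (2013). In one dimension, the best monotone approximation to a score function is known explicitly (Feng et al., 2024). Optimal regularisers under geometric criteria are studied in Leong et al. (2022). The closest work is Celentano and Montanari (2022). For independent and identically distributed coefficients, Gaussian designs and $p$ proportional to $n$, they bound the error of all convex penalties from below and exhibit a gap to the best known algorithms.

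We treat every prior, every design and every sample size. A single construction, based on optimal transport, is shown to be optimal among convex penalties up to a factor of four (Theorem 2). Its risk is governed by the mutual information between $\beta$ and $Y$ (Theorems 3 and 4), whereas the Bayes risk is governed by the derivative of this information in the signal-to-noise ratio. The difference between the two explains the contrast above and extends it from the Lasso to all convex penalties (Theorems 8 and 9).

The analytical tools are the contraction theorem of Caffarelli (2000) and a transport inequality of Talagrand (1996) and Kolesnikov (2004). Optimal transport has been used for denoising in García Trillos and Sen (2023), who give the *estimates* the distribution of the *signal*. We instead give the residuals the distribution of the noise, and this is what produces a convex penalty.

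## 2. Transport penalty

The design is fixed unless stated otherwise. The loss and the risk are

$$L(\hat\beta)=n^{-1}\|X\hat\beta-X\beta\|^2,\qquad R(\hat\beta,\beta)=E_\beta L(\hat\beta).$$

A prior $\pi$ is any distribution of $\beta$ with $E\|X\beta\|^2<\infty$, and $R(\hat\beta,\pi)$ is the risk averaged over $\pi$. The object of interest is

$$R_{\rm cvx}(\pi)=\inf\{R(\hat\beta,\pi):\hat\beta\text{ is a convex estimator}\}.$$

The infimum over all estimators is the Bayes risk $R_{\rm B}(\pi;\sigma)$.

It is convenient to change coordinates. Let the columns of the $n\times d$ matrix $O$ be an orthonormal basis of the column space of $X$. Set $A=O^{\rm T}X/\sigma$, $\theta=A\beta$ and $y=O^{\rm T}Y/\sigma$. Then

$$y=\theta+Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}_d),\tag{2}$$

and the rest of $Y$ is independent noise. By Brenier (1991), there is a convex function $V$ whose gradient $T=\nabla V$ maps the distribution of $y$ under $\pi$ to $\mathcal N(0,\mathrm{Id}_d)$. We call $T$ the transport map of $\pi$.

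**Definition 1.** The transport estimator $\hat\beta^\pi$ is the solution of (1) with

$$\operatorname{pen}(b)=\frac{2\sigma^2}{n}\,\rho(Ab),\qquad \rho(t)=\sup_{x\in\mathbb R^d}\big\{V(x)-\tfrac12\|x-t\|^2\big\}.\tag{3}$$

Convexity of $\rho$ is not apparent from (3). It follows from Lemmas 11 and 12, which also give

$$A\hat\beta^\pi=y-T(y).$$

If $\beta$ is drawn from $\pi$, the residual vector $Y-X\hat\beta^\pi$ therefore has exactly the distribution $\mathcal N(0,\sigma^2\mathrm{Id})$.

### 2.1. Orthogonal design

Let $X^{\rm T}X=n\,\mathrm{Id}$ and $O=X/\sqrt n$, and let the coefficients be independent and identically distributed. If $F$ is the distribution function of $y_k$ and $\Phi$ the standard normal one, the estimate of $\theta_k$ is

$$y_k-\Phi^{-1}(F(y_k)).$$

An observation at a small upper quantile $u$ is shrunk by about $\sqrt{2\log(1/u)}$, however large it is. This resembles the weights of SLOPE (Bogdan et al., 2015).

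For $\theta_k\sim\mathcal N(0,v)$, the map is $T(y)=y/\sqrt{1+v}$. Per coordinate and in units of $\sigma^2/n$,

$$R(\hat\beta^\pi,\pi)=2-\frac{2}{\sqrt{1+v}},\qquad R_{\rm cvx}(\pi)=\frac{v}{1+v},\qquad \frac{2\sigma^2}{n}I(\beta;Y)=\log(1+v).\tag{4}$$

## 3. Finite-sample results

No assumption is made in this section about $X$, $n$, $p$ or the prior. Proofs are given in Section 6.

### 3.1. Optimality among convex penalties

The transport estimator is at least as close to every convex estimator as that estimator is to the truth.

**Theorem 2.** *For $\beta\sim\pi$ and every convex estimator $\hat\beta$,*

$$E\|X\hat\beta^\pi-X\hat\beta\|^2\le E\|X\hat\beta-X\beta\|^2 .$$

*Consequently,*

$$R_{\rm cvx}(\pi)\le R(\hat\beta^\pi,\pi)\le 4R_{\rm cvx}(\pi).$$

The optimisation over all convex functions on $\mathbb R^p$ is hence solved, up to a factor of four, by matching the distribution of the residuals to that of the noise. Letting $v\to\infty$ in (4) shows that the factor cannot be reduced below two.

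### 3.2. Risk and information

Let $P_\beta$ be the distribution of $Y$ given $\beta$, and $P_\pi$ its mixture over $\pi$. Information is measured with natural logarithms. The next bound holds at every $\beta$, whether or not it is typical of the prior.

**Theorem 3.** *For every $\beta\in\mathbb R^p$,*

$$R(\hat\beta^\pi,\beta)\le\frac{2\sigma^2}{n}\,\mathrm{KL}(P_\beta\,\|\,P_\pi).$$

*In particular, $R_{\rm cvx}(\pi)\le 2\sigma^2I(\beta;Y)/n$.*

If $\pi$ has an atom at $b$, then $P_\pi\ge\pi(\{b\})P_b$, and hence

$$R(\hat\beta^\pi,\beta)\le n^{-1}\|X\beta-Xb\|^2+\frac{2\sigma^2}{n}\log\frac1{\pi(\{b\})}.\tag{5}$$

Suppose for example that a set of coefficient vectors, convex or not, is covered by $N(r)$ balls of radius $r$ in the seminorm $n^{-1/2}\|X\cdot\|$. The uniform prior on the centres gives a convex estimator with maximal risk at most $r^2+2\sigma^2n^{-1}\log N(r)$ on that set. Bounds of this form are known for mixture estimators and give the minimax rate in most non-parametric problems (Yang and Barron, 1999). Least squares constrained to the set can miss this rate (Birgé and Massart, 1993). By (5), least squares with a suitable convex penalty attains it.

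There is a converse. Let $R_0=n^{-1}E\|X\beta-E(X\beta)\|^2$ be the risk of the best constant estimator, and assume $R_0>0$.

**Theorem 4.** *For every $s\ge1$, it holds that $R_{\rm cvx}(\pi)\ge s^{-2}R_{\rm B}(\pi;s\sigma)$. Moreover,*

$$R_{\rm cvx}(\pi)\;\le\;\frac{2\sigma^2}{n}I(\beta;Y)\;\le\;R_{\rm cvx}(\pi)\Big(1+\log\frac{R_0}{R_{\rm cvx}(\pi)}\Big).\tag{6}$$

Both inequalities in (6) can be asymptotic equalities: the second in example (4) for $v\to\infty$, and the first in the sparse setting of Section 4.

The meaning of (6) is seen from the identity of Guo et al. (2005),

$$\frac{2\sigma^2}{n}I(\beta;Y)=\int_0^1R_{\rm B}(\pi;\sigma/\sqrt u)\,du.\tag{7}$$

Here $u$ plays the role of the fraction of the data that has been observed. The Bayes estimator attains the end point of this learning curve. The best convex estimator attains its average, up to the logarithmic factor. If the curve decays like $u^{-a}$ with $a<1$, convexity costs only a constant factor. If the curve drops abruptly, as it does once the relevant variables can be identified, no convex estimator can follow it.

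### 3.3. Selection and shrinkage

The relaxed Lasso separates the choice of a model from estimation within it. The risk of the best convex penalty can be bounded along the same lines. Let $\pi=\sum_uw_u\pi_u$ be a countable mixture, and let $U$ be the index of the component from which $\beta$ is drawn.

**Theorem 5.** *It holds that*

$$R(\hat\beta^\pi,\pi)^{1/2}\le 2\Big(\sum_uw_uR_{\rm cvx}(\pi_u)\Big)^{1/2}+\Big(\frac{2\sigma^2}{n}I(U;Y)\Big)^{1/2}.$$

*If $\pi_u$ is log-concave, then $R_{\rm cvx}(\pi_u)=R_{\rm B}(\pi_u;\sigma)$.*

For log-concave components, the sum is the risk of an oracle that is told the component. Apart from a constant factor, convexity is then charged only for the information about which component is in force. This information is at most $\sum_uw_u\log(1/w_u)$.

## 4. Asymptotic results

We return to sparse high-dimensional data, where the price of convexity can be determined exactly. All quantities except $\sigma$ may depend on $n$.

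### 4.1. Setting and assumptions

**Assumption 6.** The non-zero coefficients are given numbers $b_1,\dots,b_q$. Under the prior $\pi$, their positions $J_1,\dots,J_q$ are drawn uniformly without replacement from $\{1,\dots,p\}$. For $n\to\infty$, $p\to\infty$ and $\log q=o(\log p)$.

**Assumption 7.** There is a sequence $\delta=\delta_n\to0$ such that $\big|\,n^{-1}\|Xh\|^2-\|h\|^2\big|\le\delta\|h\|^2$ for all $h$ with at most $2q$ non-zero entries.

For independent standard Gaussian predictor variables, Assumption 7 holds with probability converging to 1 if $q\log p=o(n)$ (Baraniuk et al., 2008). The magnitudes of the coefficients are unrestricted, and the penalty may depend on them. Define

$$r_n=\sum_{j=1}^q\min\Big\{b_j^2,\ \frac{2\sigma^2\log p}{n}\Big\}.$$

### 4.2. Slow rates with every convex penalty

**Theorem 8.** *Let Assumptions 6 and 7 hold.*

(a) *There is a convex estimator with $R(\hat\beta,\beta)\le(1+\delta)r_n$ for all $\beta$ in the support of $\pi$.*

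(b) *For every $0<\eta<1$ and all sufficiently large $n$, every convex estimator satisfies*

$$\pi\{\beta:R(\hat\beta,\beta)\le(1-\eta)r_n\}\le p^{-\eta^2/18}.$$

*In particular, $R_{\rm cvx}(\pi)/r_n\to1$.*

If all coefficients exceed $\sigma\sqrt{2\log p/n}$ in absolute value, then $r_n=2q\sigma^2\log p/n$. As $I(\beta;Y)\le q\log p$, the constant 2 in Theorem 3 cannot be improved.

### 4.3. Choice of the penalty

A data-driven choice of the penalty takes an estimator outside the class (1). The slow rate persists even if the choice is made by an oracle that sees both $Y$ and $\beta$.

**Theorem 9.** *Let Assumptions 6 and 7 hold, let $\beta\sim\pi$, and suppose that $\max_jb_j^2\ge2\sigma^2\log p/n$.*

(a) *For any convex estimators $\hat\beta^1,\dots,\hat\beta^M$ with $\log M=o(\log p)$, and any $0<\eta<1$,*

$$P\Big(\min_{m\le M}L(\hat\beta^m)>(1-\eta)r_n\Big)\to1.$$

(b) *Let $\log n=o(\log p)$, and let $\hat\beta^\lambda$, $\lambda>0$, be convex estimators with penalties $\lambda\operatorname{pen}$. Then*

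$$P\Big(\inf_{\lambda>0}L(\hat\beta^\lambda)\ge\frac{\sigma^2\log p}{32\,n}\Big)\to1.$$

Consider the setting of Theorem 5 in Meinshausen (2007), with independent standard Gaussian predictors, $\log p\sim cn^\xi$ and fixed $b_1,\dots,b_q$. If the penalties do not depend on $X$ and are invariant under permutations of the variables, the distribution of the losses is the same for all positions of the coefficients. Theorem 9 then holds at the fixed vector $\beta=(b_1,\dots,b_q,0,\dots,0)$.

That paper measures the loss on a new observation and considers fits with $O(\log n)$ non-zero coefficients. On such fits the two losses agree uniformly up to a factor $1+o_p(1)$, again by restricted isometry. Its slow rate therefore holds for every permutation-invariant convex penalty. In contrast, the relaxed Lasso has loss $O_p(n^{-1})$ by Theorem 6 of the same paper.

### 4.4. Random design

The penalty (3) depends on the design matrix. For Gaussian designs this dependence can be removed, and the upper bound carries over to prediction of a new observation.

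Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, with $\Sigma$ non-singular, and independent of $\beta$ and $\varepsilon$. The priors are again arbitrary. Put $\theta=\sqrt n\,\Sigma^{1/2}\beta/\sigma$. Let $\rho$ be defined by (3) for model (2) with this $\theta$ and $d=p$, and let $I_n=I(\theta;\theta+Z)$.

**Theorem 10.** *Let $\operatorname{pen}(b)=6\sigma^2n^{-1}\rho(\sqrt n\,\Sigma^{1/2}b/\sigma)$ and $0<I_n=o(n)$. With probability converging to 1 the minimum in (1) is attained, and, uniformly over the minimisers,*

$$\|\Sigma^{1/2}(\hat\beta-\beta)\|^2=O_p(\sigma^2I_n/n).$$

No sparsity and no bound on $p$ is needed.

## 5. Conclusions

We have characterised what convex penalisation can achieve for prediction in the Gaussian linear model.

- *A nearly optimal penalty:* For every design and prior, the convex penalty that makes the residuals look like noise is optimal up to a factor of four.
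- *The price of convexity:* The best convex penalty pays at most $2\sigma^2/n$ per unit of information in the data, and at least this much up to a logarithmic factor.
- *The need for a second stage:* For sparse data with large coefficients the price is paid in full. The gain of the relaxed Lasso cannot be obtained by changing the convex penalty.

There are limitations. The transport penalty requires the prior and the noise level, and we do not claim that it can be evaluated efficiently in general. The lower bounds concern the loss at the observed design, and extend to new observations only for sparse fits. The best constant in Theorem 2 lies between two and four and is not determined here.

## 6. Proofs

### 6.1. Some useful lemmas

#### 6.1.1. Residual maps

Let $\mathcal S$ be the set of 1-Lipschitz gradients of convex functions on $\mathbb R^d$. Each $S\in\mathcal S$ is monotone, that is $\langle S(x)-S(x'),x-x'\rangle\ge0$. It satisfies $0\preceq\nabla S\preceq\mathrm{Id}$ almost everywhere, so $x\mapsto x-S(x)$ is 1-Lipschitz as well.

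We use the following result of Moreau (1965). A function $V$ is convex with 1-Lipschitz gradient if and only if

$$V(x)=\min_t\big\{\tfrac12\|x-t\|^2+\rho(t)\big\}\tag{8}$$

for a proper, lower semicontinuous convex function $\rho$. The unique minimiser in (8) is then $x-\nabla V(x)$, and $\rho$ is recovered from $V$ by (3).

**Lemma 11.** *Every convex estimator satisfies $A\hat\beta=y-S(y)$ for some $S\in\mathcal S$, and every $S\in\mathcal S$ arises in this way. The loss is*

$$L(\hat\beta)=\frac{\sigma^2}{n}\|S(y)-Z\|^2.\tag{9}$$

**Proof.** Up to a positive factor and an additive constant, the criterion (1) is $\frac12\|y-Ab\|^2+n\operatorname{pen}(b)/(2\sigma^2)$. Let $\rho$ be the lower semicontinuous hull of the convex function $t\mapsto\inf\{n\operatorname{pen}(b)/(2\sigma^2):Ab=t\}$. It is proper because the minimum in (1) is finite. Passing to the hull does not change the minimal value, so $A\hat\beta$ is the minimiser in (8) at $x=y$. Conversely, $A$ is onto, so $S=\nabla V$ is obtained from the penalty (3). Finally, $\theta-A\hat\beta=S(y)-Z$. □

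#### 6.1.2. The transport map

Two published facts are needed. Let $f$ be a smooth positive density on $\mathbb R^d$ with finite second moment, and let $T$ be the gradient of a convex function that maps $f$ to the standard normal density $\varphi$.

First, $T$ is a smooth diffeomorphism of $\mathbb R^d$ (Cordero-Erausquin and Figalli, 2019). Second, $T$ is 1-Lipschitz if $-\nabla^2\log f\preceq\mathrm{Id}$ (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form of the statement).

**Lemma 12.** *The transport map $T$ of a prior $\pi$ belongs to $\mathcal S$, and $0\prec\nabla T\preceq\mathrm{Id}$. For $\beta\sim\pi$ and every $S\in\mathcal S$,*

$$E\langle T(y),S(y)\rangle=E\operatorname{tr}\big(\nabla S(y)\,\nabla T(y)^{-1}\big).\tag{10}$$

**Proof.** The density $f(x)=E\varphi(x-\theta)$ of $y$ is smooth and positive, and

$$-\nabla^2\log f(x)=\mathrm{Id}-\operatorname{Cov}(\theta\mid y=x)\preceq\mathrm{Id}.\tag{11}$$

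The first claim follows from the two facts above.

The vector $G=T(y)$ is standard normal, and $H=S\circ T^{-1}$ is locally Lipschitz. Almost surely $\operatorname{div}H(G)=\operatorname{tr}(\nabla S(y)\nabla T(y)^{-1})$, which is non-negative. Take smooth, compactly supported functions $0\le\chi_k\uparrow1$ with $\sup\|\nabla\chi_k\|\to0$. Integration by parts gives

$$E\big[\chi_k(G)\operatorname{div}H(G)\big]=E\big\langle\chi_k(G)G-\nabla\chi_k(G),\,H(G)\big\rangle .$$

As $H(G)=S(y)$ is square integrable, (10) follows by monotone convergence on the left and dominated convergence on the right. □

The next inequality is the generalisation by Kolesnikov (2004) of the inequality of Talagrand (1996). We include the short proof, which uses the method of Cordero-Erausquin (2002).

**Lemma 13.** *Let $T$ and $T'$ be the transport maps of priors $\pi$ and $\pi'$. For $\beta\sim\pi$,*

$$E\|T'(y)-T(y)\|^2\le2\,\mathrm{KL}(P_\pi\,\|\,P_{\pi'}).$$

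**Proof.** The two densities of $y$ are $f=\varphi(T)\det\nabla T$ and $f'=\varphi(T')\det\nabla T'$. The matrix $C=\nabla T'(\nabla T)^{-1}$ is a product of two positive definite matrices and has positive eigenvalues. Hence $\log\det C\le\operatorname{tr}C-d$, and

$$\log(f/f')\ge\tfrac12\|T'\|^2-\tfrac12\|T\|^2+d-\operatorname{tr}C .$$

Take expectations, using $E\|T\|^2=d$ and, from (10), $E\operatorname{tr}C=E\langle T,T'\rangle$. □

#### 6.1.3. Inflating the noise

The error of a convex estimator is correlated with the error of the Bayes estimator at every higher noise level.

**Lemma 14.** *Let $(\theta,U)$ be independent of $Z$, with $E\|\theta\|^2<\infty$. For $s\ge1$, let*

$$D=s^{-1}\big(\theta-E[\theta\mid U,\ \theta+sZ]\big).$$

*Then $E\langle S(y)-Z,D\rangle\ge E\|D\|^2$ for every $S\in\mathcal S$.*

**Proof.** Let a bar denote conditional expectation given $(U,\theta+sZ)$. Then $\bar D=0$ and $\theta-\bar\theta=sD$, so that $Z-\bar Z=-D$ and $y-\bar y=(s-1)D$. The first relation gives $E\langle Z,D\rangle=-E\|D\|^2$. The second, together with monotonicity of $S$, gives

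$$E\langle S(y),D\rangle=E\langle S(y)-S(\bar y),D\rangle\ge0 .\qquad\square$$

#### 6.1.4. When can a variable be located?

**Lemma 15.** *Let $J$ be uniform on $m$ indices and independent of $Z$, and let $\|v_k\|\le v$ for all $k$. Let $\mathcal L$ be a list of at most $N$ indices computed from $v_J+Z$. For $0<\nu<1$,*

$$P(J\in\mathcal L)\le(N/m)^{\nu}\exp\Big(\frac{\nu v^2}{2(1-\nu)}\Big).$$

**Proof.** Let $\gamma_k$ be the probability that $k$ is listed when the observation is $Z$. The likelihood ratio of $v_k+Z$ to $Z$ has $L^r$-norm $\exp((r-1)\|v_k\|^2/2)$. Hölder's inequality with $r=1/(1-\nu)$ bounds $P(k\in\mathcal L\mid J=k)$ by $\gamma_k^\nu\exp(\nu v^2/(2-2\nu))$. Average over $k$, using concavity and $\sum_k\gamma_k\le N$. □

Under Assumptions 6 and 7, for $m=p-q+1$ and $v^2=2(1+\delta)(1-\nu)^2\log p$, the bound becomes

$$P(J\in\mathcal L)\le N^\nu p^{-\nu^2+o(1)}.\tag{12}$$

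### 6.2. Proof of Theorem 2

Let $S\in\mathcal S$ be the residual map of $\hat\beta$. As $\nabla S\succeq0$ and $(\nabla T)^{-1}\succeq\mathrm{Id}$, identity (10) and Gaussian integration by parts in $Z$ give

$$E\langle T(y),S(y)\rangle\ge E\operatorname{tr}\nabla S(y)=E\langle Z,S(y)\rangle .$$

Since $E\|T(y)\|^2=d=E\|Z\|^2$, it follows that

$$E\|T(y)-S(y)\|^2\le E\|Z-S(y)\|^2,$$

which is the first claim. The triangle inequality in $L^2$ yields $E\|T(y)-Z\|^2\le4E\|S(y)-Z\|^2$. As $T\in\mathcal S$, the second claim follows from (9). □

### 6.3. Proofs of Theorems 3–5

The transport map of the point mass at $\beta$ is $x\mapsto x-\theta$, and it takes the value $Z$ at $y$. Lemma 13 thus gives $E_\beta\|T(y)-Z\|^2\le2\,\mathrm{KL}(P_\beta\|P_\pi)$. Theorem 3 follows from (9) and by averaging over $\pi$.

For Theorem 4, apply Lemma 14 with constant $U$. For every $S\in\mathcal S$,

$$E\|S(y)-Z\|^2\ge2E\langle S(y)-Z,D\rangle-E\|D\|^2\ge E\|D\|^2=\frac{n}{\sigma^2s^2}R_{\rm B}(\pi;s\sigma).$$

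This is the first claim. The integrand in (7) is hence at most $\min\{R_0,R_{\rm cvx}/u\}$. Constant estimators are convex estimators, so $R_{\rm cvx}\le R_0$. Integration over $u$ gives the second inequality in (6), and the first is Theorem 3.

For Theorem 5, let $T_u$ be the transport map of $\pi_u$ and write

$$T(y)-Z=\big(T_U(y)-Z\big)+\big(T(y)-T_U(y)\big).$$

By Theorem 2, the first term has second moment at most $4n\sigma^{-2}\sum_uw_uR_{\rm cvx}(\pi_u)$. By Lemma 13, the second term has second moment at most $2\sum_uw_u\mathrm{KL}(P_{\pi_u}\|P_\pi)=2I(U;Y)$. The triangle inequality gives the bound.

If $\pi_u$ is log-concave, then so is the corresponding density $f_u$ of $y$, as log-concavity is preserved by linear maps and convolution. Together with (11), this shows that $S=-\nabla\log f_u$ belongs to $\mathcal S$. The estimator $y-S(y)$ is the posterior mean of $\theta$. □

### 6.4. Proof of Theorem 8

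(a) Call $b_j$ large if $b_j^2>2\sigma^2\log p/n$, and let $q'$ be the number of large coefficients. Use the transport estimator of the prior that places only the large coefficients at random. Each atom of this prior has mass at least $p^{-q'}$. Apply (5), with $b$ obtained from $\beta$ by deleting the other coefficients, and use Assumption 7.

(b) Put $\nu=\eta/3$, so that $\eta^2/18=\nu^2/2$. Suppose that the set of positions with $R(\hat\beta,\beta)\le(1-\eta)r_n$ has probability larger than $p^{-\nu^2/2}$. In the remainder of the proof, $(J_1,\dots,J_q)$ is drawn conditionally on this set. All $o(1)$ terms are uniform in the estimator.

Let $B=O^{\rm T}X/\sqrt n$ have columns $B_1,\dots,B_p$, and let $\tau_j=\sqrt n\,b_j/\sigma$, so that $\theta=\sum_j\tau_jB_{J_j}$. Define

$$a_j=\operatorname{sign}(\tau_j)\min\big\{|\tau_j|,(1-\nu)\sqrt{2\log p}\big\},\qquad s_j=\tau_j/a_j\ge1,\qquad U_j=(J_k)_{k\ne j}.$$

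Given $U_j$, observing $\theta+s_jZ$ is equivalent to observing $a_jB_{J_j}+Z$. Let $g_j\in\mathbb R^p$ be the vector of posterior probabilities of $J_j$ given $U_j$ and this observation. Lemma 14 gives

$$E\langle S(y)-Z,D_j\rangle\ge E\|D_j\|^2,\qquad D_j=a_j(B_{J_j}-Bg_j).$$

Summing over $j$ and expanding $E\|S(y)-Z-\sum_jD_j\|^2\ge0$, we obtain

$$E\|S(y)-Z\|^2\ge2\sum_jE\|D_j\|^2-E\Big\|\sum_jD_j\Big\|^2.\tag{13}$$

It remains to show that the terms $Bg_j$ are negligible.

First, $E\|g_j\|^2\le E\max_k(g_j)_k$, which is the probability that the posterior mode equals $J_j$. Without the conditioning on our set, the same decision rule succeeds with probability at most $p^{-\nu^2+o(1)}$, by (12) with $N=1$ applied given $U_j$. The conditioning increases probabilities by at most a factor $p^{\nu^2/2}$. As $q=p^{o(1)}$,

$$\sum_jE\|g_j\|^2\le q\,p^{-\nu^2/2+o(1)}\to0.\tag{14}$$

Next, fix $\alpha\in\mathbb R^q$ and let $g=\sum_j\alpha_jg_j$. Given the $g_j$, draw independent indices $K_j\sim g_j$ and let $h=\sum_j\alpha_je_{K_j}$, where $e_k$ are the unit vectors. Let $h'$ be an independent copy. Both vectors have mean $g$ and at most $q$ non-zero entries. Assumption 7 implies

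$$\langle Bh,Bh'\rangle\le\langle h,h'\rangle+\delta\|h\|\,\|h'\|.$$

The mean of $\|h\|^2$ is at most $\|g\|^2+\|\alpha\|^2$. Averaging over $h$ and $h'$ therefore gives

$$\|Bg\|^2\le(1+\delta)\|g\|^2+\delta\|\alpha\|^2 .$$

As $\|g\|^2\le\|\alpha\|^2\sum_j\|g_j\|^2$, it follows from (14) that $E\|Bg\|^2=o(1)\|\alpha\|^2$. The positions $J_j$ are distinct, so $\|\sum_j\alpha_jB_{J_j}\|^2=(1+o(1))\|\alpha\|^2$. Hence, uniformly in $\alpha$,

$$E\Big\|\sum_j\alpha_j(B_{J_j}-Bg_j)\Big\|^2=(1+o(1))\|\alpha\|^2 .$$

The right-hand side of (13) is thus $(1+o(1))\sum_ja_j^2$, and $\sum_ja_j^2\ge(1-\nu)^2nr_n/\sigma^2$. By (9), the average risk on our set is at least $(1-o(1))(1-2\eta/3)r_n$. For large $n$ this contradicts the definition of the set. □

### 6.5. Proof of Theorem 9

(a) Let $\kappa=nr_n/\sigma^2\ge2\log p$. For a fixed estimator and fixed $\beta$, the error $\psi(Z)=\|A\hat\beta-\theta\|$ is a 1-Lipschitz function of $Z$. By the Gaussian Poincaré and concentration inequalities,

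$$E\psi\ge(E\psi^2)^{1/2}-1,\qquad P(\psi\le E\psi-x)\le e^{-x^2/2}\quad(x\ge0).$$

By Theorem 8, $E\psi^2>(1-\eta/2)\kappa$ outside a set of $\beta$ with probability at most $p^{-\eta^2/72}$. For such $\beta$, the event $\psi^2\le(1-\eta)\kappa$ requires a deviation from the mean of at least $\eta\sqrt\kappa/4-1$. It thus has probability at most $p^{-\eta^2/16+o(1)}$. A union bound over the $M=p^{o(1)}$ estimators completes this part.

(b) Let $t_\lambda(x)$ be the minimiser in (8) with $\lambda\rho$ in place of $\rho$, where $\rho$ corresponds to $\operatorname{pen}$ as in Lemma 11. Then $(x-t_\lambda(x))/\lambda$ is a subgradient of $\rho$ at $t_\lambda(x)$. Monotonicity of subgradients has two consequences.

First, for $s\ge1$ write $t_\lambda(\theta+Z)=\theta-e$ and $t_{s\lambda}(\theta+sZ)=\theta-se'$. Then $\langle e'-e,\,e-se'\rangle\ge0$. This implies $(s\|e'\|-\|e\|)(\|e'\|-\|e\|)\le0$, so $\|e'\|\le\|e\|$. Thus

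$$\|t_{s\lambda}(\theta+sZ)-\theta\|\le s\,\|t_\lambda(\theta+Z)-\theta\|.\tag{15}$$

Second, let $w=x-t_\lambda(x)$ and $w'=x-t_{\lambda'}(x)$ with $\lambda<\lambda'$. From $\langle w/\lambda-w'/\lambda',\,w'-w\rangle\ge0$ it follows that $(\lambda'-\lambda)\langle w,w'-w\rangle\ge\lambda\|w'-w\|^2\ge0$. Thus

$$\|t_\lambda(x)-t_{\lambda'}(x)\|^2\le\|w'\|^2-\|w\|^2.\tag{16}$$

We use the notation of Section 6.4, with unconditioned positions. Assume that $|\tau_1|$ is the largest of the $|\tau_j|$. Put $\ell=\frac12\sqrt{2\log p}$, $s=|\tau_1|/\ell\ge1$ and $x=\theta+sZ$. Given $U_1$, let $\theta^k$ be the value of $\theta$ when $J_1=k$. List all $k$ for which $\|x-\theta^k\|\le2s\sqrt n$ and $\|t_\lambda(x)-\theta^k\|<|\tau_1|/4$ for some $\lambda>0$.

For $\delta\le1/2$, distinct $\theta^k$ are at least $|\tau_1|$ apart. The points of the path that belong to distinct listed indices are hence at least $|\tau_1|/2$ apart. By (16), their squared distances to $x$ differ by at least $\tau_1^2/4$. These distances are at most $2s\sqrt n+|\tau_1|/4$. The list therefore has at most $1+4(2\sqrt n/\ell+1/4)^2$ elements, which is at most $n$ for large $n$. By (12) with $\nu=1/2$, it contains $J_1$ with probability at most $n^{1/2}p^{-1/4+o(1)}\to0$.

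If $L(\hat\beta^\lambda)<\sigma^2\log p/(32n)$ for some $\lambda$, then $\|t_\lambda(y)-\theta\|<\ell/4$. By (15), $J_1$ is then listed unless $\|Z\|>2\sqrt n$. Both events have vanishing probability. □

### 6.6. Proof of Theorem 10

Let $\hat t=\theta+Z-T(\theta+Z)$ be the transport estimator in model (2), and let $E_Z$ denote expectation given $\theta$. Put

$$a(\theta)^2=E_Z\|\hat t-\theta\|^2+E_Z\langle Z,\hat t\rangle .$$

The second term equals $E_Z\operatorname{tr}(\mathrm{Id}-\nabla T)\ge0$. Its mean over $\theta$ is $p-E\langle Z,T\rangle=\frac12E\|T-Z\|^2$. Hence $Ea(\theta)^2\le3I_n$ by Theorem 3. Fix $K\ge1$ and set $a^2=3KI_n$ and $r=100Ka$. We condition on a value of $\theta$ with $a(\theta)\le a$, which excludes an event of probability at most $1/K$.

Let $\bar t=E_Z\hat t$, so that $\|\bar t-\theta\|\le a$. The variable $\rho(\hat t)=V(\theta+Z)-\frac12\|T(\theta+Z)\|^2$ is integrable, and $\rho(\bar t)\le E_Z\rho(\hat t)$ by Jensen's inequality. Define $\Delta(h)=\rho(\bar t+h)-\rho(\bar t)$. Comparing $\hat t$ with $\bar t+h$ in (8) gives, for all $\|h\|\le a$,

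$$\langle Z,h\rangle-\Delta(h)\le2a^2+\langle Z,\hat t-\bar t\rangle+\rho(\bar t)-\rho(\hat t).$$

The right-hand side has mean at most $3a^2$. Let

$$m(z)=\sup_{\|h\|\le r}\{\langle z,h\rangle-\Delta(h)\}.$$

As $\Delta$ is convex with $\Delta(0)=0$, rescaling $h$ by $a/r$ shows that $Em(Z)\le3ar$. The function $m$ is convex and non-negative, so

$$Em(cZ)\le3ar\quad\text{for all }0\le c\le1.\tag{17}$$

The case $c=0$ shows that $\Delta(h)\ge-3ar$ for $\|h\|\le r$.

The matrix $\Gamma=X\Sigma^{-1/2}$ has independent standard normal entries. In the variable $t=\sqrt n\,\Sigma^{1/2}b/\sigma$, the criterion (1) is proportional to $\frac12\|\varepsilon-\Gamma(t-\theta)/\sqrt n\|^2+3\rho(t)$. Its increment from $\bar t$ to $\bar t+h$ satisfies

$$\Psi(h)\ge\frac{\|\Gamma h\|^2}{4n}-\frac{\|\Gamma(\bar t-\theta)\|^2}{n}-\frac{\langle\Gamma^{\rm T}\varepsilon,h\rangle}{\sqrt n}+3\Delta(h).$$

With probability converging to 1, $\|\Gamma(\bar t-\theta)\|^2\le2na^2$ and $\|\varepsilon\|\le2\sqrt n$. Given such an $\varepsilon$, the vector $\Gamma^{\rm T}\varepsilon/(2\sqrt n)$ is distributed as $cZ$ with $c\le1$. By (17) and Markov's inequality, the value of $m$ at this vector is at most $3Kar$, except with probability $1/K$. On these events,

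$$\Psi(h)\ge\frac{\|\Gamma h\|^2}{4n}+\Delta(h)-8Kar\quad\text{for all }\|h\|\le r .$$

On the sphere $\|h\|=r$, the increment is therefore positive outside the set $\mathcal H=\{h:\|h\|=r,\ \Delta(h)\le8Kar\}$. By (17), $E\sup_{h\in\mathcal H}\langle Z,h\rangle\le11Kar$. The theorem of Gordon (1988) states that, with probability at least $1-e^{-x^2/2}$,

$$\inf_{h\in\mathcal H}\|\Gamma h\|\ge r(\sqrt{n-1}-x)-E\sup_{h\in\mathcal H}\langle Z,h\rangle .$$

As $a^2=o(n)$, it follows that $\|\Gamma h\|^2\ge nr^2/2$ on $\mathcal H$ with probability converging to 1. Then $\Psi(h)\ge r^2/8-11Kar>0$ on $\mathcal H$ as well.

The function $\Psi$ is convex and lower semicontinuous, vanishes at zero, and is positive on the sphere of radius $r$. Minimisers hence exist and all lie inside this sphere. With probability at least $1-2/K-o(1)$, they all satisfy

$$\|\Sigma^{1/2}(\hat\beta-\beta)\|^2\le\frac{\sigma^2(r+a)^2}{n}\le3\cdot101^2K^3\,\frac{\sigma^2I_n}{n}.$$

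As $K$ is arbitrary, the proof is complete. □
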